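\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cin}{C_\mathrm{in}}
\newcommand{\Cout}{C_\mathrm{out}}
\newcommand{\bCin}{\mathbf{C}_\mathrm{in}}
\newcommand{\bCout}{\mathbf{C}_\mathrm{out}}
\newcommand{\Csum}{C_\mathrm{sum}}
\newcommand{\Ccoop}{C_\mathrm{coop}}
\newcommand{\Crob}{C_\mathrm{rob}}
\newcommand{\Prob}{P_\mathrm{rob}^{(n)}}
\newcommand{\br}{\mathbf{r}}

\begin{document}

\title{How Much Must a Cooperation Facilitator\\ Know to Increase Reliability?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noorzad, Effros, and Langberg measure the reliability of a code for the multiple
access channel (MAC) by an $(r_1,r_2)$-error probability that interpolates
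between average and maximal error. They obtain this reliability from a
cooperation facilitator with negligible output rates and input rates above
$r_1$ and $r_2$. This paper studies how far those input rates can be lowered.
Their criterion uses the best labeling of the messages, and we show that it
needs no cooperation once one transmission rate exceeds the corresponding $r_i$.
The worst labeling gives a stronger criterion: small error for all independent
messages whose min-entropies are within $nr_1$ and $nr_2$ bits of uniform.
Input rates above $r_1$ and $r_2$ suffice for this criterion too, on every
finite-alphabet MAC, at transmission rates above $r_1$ and $r_2$. In general,
neither input rate can be lowered. For every binary-input MAC whose sum-capacity
$\Csum$ exceeds one bit and is increased by full cooperation, and all
$r_1,r_2\leq(\Csum-1)/2$, the sum-capacity lost with input rates
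$(\Cin^1,\Cin^2)$ and negligible output rates is
\[
  \sqrt{r_1r_2-\min\{r_1,\Cin^1\}\min\{r_2,\Cin^2\}},
\]
up to constant factors that depend only on the channel.
\end{abstract}

\section{Introduction} \label{sec:intro}

Dueck \cite{Dueck} discovered that the capacity region of a multiple access
channel (MAC) depends on what is assumed about the messages. A code with small
average error is reliable for independent uniform messages. A code with small
maximal error is reliable for all message distributions, and may have to operate
at lower rates.

Noorzad, Effros, and Langberg \cite{NEL} show that a cooperation facilitator
(CF), a node that exchanges information with both encoders before transmission,
can remove this loss. To measure partial progress they introduce the
$(r_1,r_2)$-error probability. The messages of encoder $i$ are divided into
$2^{nr_i}$ groups, and the average error must be small on every product of two
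groups. Their Theorem 1 converts average-error codes into $(r_1,r_2)$-error
codes by adding slightly more than $r_i$ to the capacity of the $i$th CF input
link, and an arbitrarily small amount to each output link. We ask whether
reliability $r_i$ really costs input rate $r_i$.

The answer depends on who forms the groups. The definition in \cite{NEL}
minimizes over all labelings of the messages. Proposition \ref{prop:best} shows
that the cost is then zero whenever one of the transmission rates exceeds the
corresponding $r_i$. Thus in this range the criterion is no more restrictive
than average error. (The main theorem of \cite{NEL} concerns maximal error and
lies outside this range.)

Maximizing over labelings instead gives what we call the \emph{robust} error
probability. It is small exactly when the code is reliable for every pair of
independent messages whose min-entropies fall short of uniform by at most $nr_1$
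and $nr_2$ bits. This is the guarantee needed when the messages are imperfectly
compressed and the code designer knows only a bound on their redundancy.
Theorem \ref{thm:threshold} shows that on every finite-alphabet MAC, a CF with
input rates above $r_1$ and $r_2$ and any positive output rates provides this
guarantee at no loss, for transmission rates above $r_1$ and $r_2$.

Our main result, Theorem \ref{thm:law}, shows that these input rates are optimal
and determines the order of the loss below them. It applies to every
binary-input MAC whose sum-capacity $\Csum$ exceeds one bit and is increased by
full cooperation, such as the binary adder channel, and to all
$r_1,r_2\leq(\Csum-1)/2$. Draw the rectangle $[0,r_1]\times[0,r_2]$ and remove
the part covered by $[0,\Cin^1]\times[0,\Cin^2]$, where $\Cin^i$ are the CF
input rates. With negligible output rates, the sum-capacity loss is within
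constant factors of the square root of the remaining area. Without cooperation,
the loss is therefore of order $\sqrt{r_1r_2}$. When $r_1,r_2>0$, even complete
knowledge of one message does not compensate for a small shortage of knowledge
about the other.

Earlier work on the gap between error criteria concentrates on the two
endpoints. The discontinuity of maximal-error capacity found in \cite{NEL} is
sharpened to a single bit, in a related network, by Langberg and Effros
\cite{SingleBit}. Noorzad, Langberg, and Effros \cite{NLE} obtain it with a
constant number of bits in the CF model, and prove that the average-error
sum-capacity is continuous at zero output rate. Corollary \ref{cor:jump} shows
that, on the channels above, the discontinuity appears for arbitrarily small
positive $r_1$ and $r_2$. Zhang \cite{Zhang} recently proved that the zero-error
sum-capacity of the binary adder channel is below $3/2$; see also Yu \cite{Yu}.
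Our converse gives a strict loss under a far weaker requirement than zero error,
and allows noise and cooperation. Its constant is small, and we do not improve
the numerical bounds of those papers. We know of no earlier converse for the
robust criterion that separates it from average error at small redundancies.

Our proofs draw on several existing ideas. The message model is the weak source
model of Chor and Goldreich \cite{CG}, and our CF plays the role of their
two-source extractor. It produces a short seed that relabels the messages, as in
the arguments of Ahlswede \cite{Ahlswede}, Willems \cite{WillemsBC}, and Cai
\cite{Cai}. Unlike a random key, this seed is a function of the messages that it
relabels. The converse uses a discrete form of Eldan's stochastic localization
\cite{Eldan,ChenEldan}, with two processes driven by the same randomness in the
spirit of \cite{EMZ}. The condition $\Csum>1$ parallels the anti-concentration
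theorem of Rao and Yehudayoff \cite{RY}, which extends work of Chakrabarti and
Regev \cite{CR} to independent sign vectors of total entropy $1.01n$. Those
results concern fluctuations of order $\sqrt n$ in an inner product, whereas we
need a shift of order $n$.

Section \ref{sec:model} gives the definitions. The results are stated in
Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

\section{Model} \label{sec:model}

Throughout, $(\mathcal{X}_1\times\mathcal{X}_2,p(y|x_1,x_2),\mathcal{Y})$ is a
memoryless MAC with finite alphabets. Logarithms are binary, $h$ is the binary
entropy function, and $[M]=\{1,\dots,M\}$. Let
\[
  \Csum=\max_{p(x_1)p(x_2)}I(X_1,X_2;Y),\qquad
  \Ccoop=\max_{p(x_1,x_2)}I(X_1,X_2;Y).
\]

We use the codes of \cite{NEL}. Encoder $i$ holds $m_i\in[M_i]$. In round
$j\in[J]$ it sends the CF a symbol $u_{ij}$, computed from $m_i$ and the replies
it has received. The CF returns a reply $v_{ij}$, computed from all the symbols
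it has received. With a $(\bCin,\bCout)$-CF, the sequences $u_i^J$ and $v_i^J$
range over sets of sizes at most $2^{n\Cin^i}$ and $2^{n\Cout^i}$. Encoder $i$
then transmits a length-$n$ codeword determined by $(m_i,v_i^J)$. The decoder
sees only $Y^n$. All maps are deterministic.

Let $\lambda(m_1,m_2)$ be the error probability when $(m_1,m_2)$ is sent. We
view $\lambda$ as a matrix, and for nonnegative weights $q_i$ on $[M_i]$ write
\[
  \lambda(q_1,q_2)=\sum_{m_1,m_2}q_1(m_1)q_2(m_2)\lambda(m_1,m_2).
\]
We use the same notation for other matrices. A code with average error at most
$1/2$ has $M_1M_2\leq2|\mathcal{Y}|^n$, so all message sets below have size
$2^{O(n)}$.

Fix $\br=(r_1,r_2)\in\mathbb{R}^2_{\geq0}$, and put
$K_i=\min\{\lfloor2^{nr_i}\rfloor,M_i\}$ and $L_i=\lfloor M_i/K_i\rfloor$.
A labeling selects $K_i$ disjoint groups of $L_i$ messages for each encoder.
Its cost is the largest average of $\lambda$ over a product of two groups.
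The \emph{$(r_1,r_2)$-error probability} of \cite{NEL} is the smallest cost of
a labeling.

Call a nonnegative function $q$ on a finite set $\mathcal{M}$
\emph{$r$-spread} if $\sum_mq(m)\leq1$ and $q(m)\leq2^{nr}/|\mathcal{M}|$ for
all $m$. The \emph{robust error probability} is
\[
  \Prob(r_1,r_2)=\max\big\{\lambda(q_1,q_2):
  q_i\text{ is $r_i$-spread on }[M_i]\big\}.
\]
Every $r$-spread function is dominated by an $r$-spread probability
distribution, so the maximum may be taken over distributions. It equals the
average error at $\br=\mathbf{0}$ and the maximal error for large $r_1,r_2$.
Deleting at most half of each message set increases it by a factor of at most
four.

The robust error is within a factor of four of the \emph{largest} cost of a
labeling. Indeed, that cost is the maximum of $\lambda(q_1,q_2)$ over
distributions with $q_i\leq1/L_i$, whose extreme points are uniform on $L_i$
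messages, and $1/L_i$ is within a factor of two of $\min\{1,2^{nr_i}/M_i\}$.

A pair $(R_1,R_2)$ is achievable under a given criterion if, for all
$\epsilon,\delta>0$ and all large $n$, some code has error at most $\epsilon$
and $\frac1n\log M_i\geq R_i-\delta$. For the robust criterion we say
\emph{$\br$-robustly achievable}. Let $\Crob(\br;\bCin,\bCout)$ be the supremum
of $R_1+R_2$ over such pairs, with any number of rounds. As in \cite{NEL},
negligible output rates are defined by a limit:
\[
  \Crob(\br;\bCin,\mathbf{0}^+)
  =\lim_{\gamma\downarrow0}\Crob\big(\br;\bCin,(\gamma,\gamma)\big).
\]

\section{Results} \label{sec:results}

Subsection \ref{subsec:best} treats the criterion of \cite{NEL}.
Subsection \ref{subsec:ach} gives two coding theorems for the robust criterion,
and Subsection \ref{subsec:law} gives the matching converse.
Subsection \ref{subsec:neg} applies them to negligible cooperation.

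\subsection{Reliability Under the Best Labeling} \label{subsec:best}

\begin{prop}[The best labeling is free] \label{prop:best}
Consider any MAC with any $(\bCin,\bCout)$-CF, possibly with links of zero
capacity. If $(R_1,R_2)$ is achievable under average error, and $R_1>r_1$ or
$R_2>r_2$, then it is $(r_1,r_2)$-error achievable in the same network.
\end{prop}

In particular, the two capacity regions coincide whenever some average-error
achievable pair exceeds $(r_1,r_2)$ in both coordinates. In that case the
additional link capacities in \cite[Theorem 1]{NEL} can be set to zero.

\subsection{Cooperation and Robust Reliability} \label{subsec:ach}

\begin{thm}[Input rates above $\br$ suffice] \label{thm:threshold}
Consider any MAC with a CF such that $\Cin^i>r_i$ and $\Cout^i>0$ for
$i\in\{1,2\}$. If $(R_1,R_2)$ is achievable under average error with any number
of rounds, and $R_i>r_i$ for both $i$, then it is $\br$-robustly achievable in
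the same network with one round.
\end{thm}

No link capacity is added here. The input bits that the CF uses to increase
rates also serve to increase reliability.

Write $m_i=(u_i,w_i)$, where $u_i$ is the part sent to the CF, and call the set
of messages with a given $u_i$ a \emph{block}. The CF returns a seed
$\psi(u_1,u_2)$, and the encoders permute their messages according to the seed.
The next lemma shows that this works if no block is too likely.

\begin{lem}[Seeding] \label{lem:seed}
Let $\lambda$ be a $[0,1]$-valued matrix on $\mathcal{M}_1\times\mathcal{M}_2$
with average at most $\epsilon$, where $\mathcal{M}_i=[U_i]\times[N_i]$ has size
$2^{O(n)}$. For $i\in\{1,2\}$ and $s\in[n^5]$, let $\pi_i^s$ be a random
permutation of $\mathcal{M}_i$ that sends each fixed message to a uniformly
distributed one. Let $\psi:[U_1]\times[U_2]\to[n^5]$ be a uniformly random
function. Assume all of these are independent, and set
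\[
  \lambda'(m_1,m_2)=\lambda\big(\pi_1^s(m_1),\pi_2^s(m_2)\big),
  \qquad s=\psi(u_1,u_2).
\]
With probability $1-o(1)$, we have $\lambda'(q_1,q_2)\leq\epsilon+3n^{-1/4}$
simultaneously for all weights $q_1,q_2$ of total mass at most one that give
each block mass at most $n^{-5}$.
\end{lem}

For smaller input rates, define
\begin{equation} \label{eq:Delta}
  \Delta=\Delta(\br,\bCin)
  =\sqrt{r_1r_2-\min\{r_1,\Cin^1\}\min\{r_2,\Cin^2\}}.
\end{equation}
Given a product input distribution, let $I_1=I(X_1;Y|X_2)$, $I_2=I(X_2;Y|X_1)$,
and $I_3=I(X_1,X_2;Y)$. Its \emph{pentagon} is the set of nonnegative pairs with
$R_1\leq I_1$, $R_2\leq I_2$, and $R_1+R_2\leq I_3$.

\begin{thm}[Arbitrary input rates] \label{thm:ach}
For every MAC and every product input distribution there is a constant $c>0$
with the following property. Let $(R_1,R_2)$ be in the pentagon, and let $\br$
and $\bCin$ satisfy $r_i<R_i-c\Delta$ for both $i$. Then
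$(R_1-c\Delta,R_2-c\Delta)$ is $\br$-robustly achievable with one round, input
capacities $\bCin$, and $5\log n$ bits on each output link.
\end{thm}

A message may now be concentrated on a few blocks, and then the seed does not
help. Concentrating on one block, however, uses up $\Cin^i$ of its redundancy.
We therefore start from a code that tolerates the remaining redundancy without
cooperation, and show that random blocks inherit this property.

\begin{lem}[Robust codes without cooperation] \label{lem:base}
For every MAC and product input distribution there is a constant $c>0$ with the
following property. Let $(R_1,R_2)$ be in the pentagon, $\rho>0$, and
$R_i'=R_i-c\rho$. Let $\mathcal{F}$ be a nonempty finite set of pairs
$(a_1,a_2)$ with $0<a_i<R_i'$ and $a_1a_2\leq\rho^2$. Then there are codes
without cooperation whose rates tend to $(R_1',R_2')$ and which satisfy
$\Prob(a_1,a_2)=2^{-\Omega(n)}$ for every $(a_1,a_2)\in\mathcal{F}$.
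\end{lem}

\begin{lem}[Inheritance] \label{lem:inherit}
Fix $a,b\geq0$ and $\eta>0$. Let $\lambda$ be a $[0,1]$-valued matrix with
$2^{O(n)}$ entries and $\Prob(a+\eta,b)\leq n^{-11}$. Let $\mathcal{T}$ be a
uniformly random set of $N\geq2^{n(a+\eta)}$ rows. Except with probability
$\exp(-2^{\Omega(n)})$, the submatrix with row set $\mathcal{T}$ has
$\Prob(a,b)\leq4n^{-11}$.
\end{lem}

\subsection{The Square-Root Law} \label{subsec:law}

\begin{thm}[Square-root law] \label{thm:law}
Consider a MAC with $|\mathcal{X}_1|=|\mathcal{X}_2|=2$ and $1<\Csum<\Ccoop$.
There are constants $c_-,c_+>0$, depending only on the MAC, such that for all
$r_1,r_2\in[0,(\Csum-1)/2]$ and all $\bCin\in\mathbb{R}^2_{\geq0}$,
\[
  c_-\,\Delta(\br,\bCin)\leq\Csum-\Crob(\br;\bCin,\mathbf{0}^+)
  \leq c_+\,\Delta(\br,\bCin).
\]
\end{thm}

The binary adder channel $Y=X_1+X_2$ has $\Csum=3/2$ and $\Ccoop=\log3$. The
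theorem covers it for $r_1,r_2\leq1/4$, and also covers all sufficiently small
perturbations of it. For positive $r_1,r_2$ in the stated range, the loss
vanishes if and only if $\Cin^1\geq r_1$ and $\Cin^2\geq r_2$.

The idea of the converse is as follows. Suppose $\Cin^1<r_1$. Fixing what
encoder 1 sends and what the CF replies confines the messages to a rectangle,
and leaves redundancies of about $a_1=r_1-\Cin^1$ and $a_2=r_2$ to spend. We
spend them in many small random tilts of the two message distributions, driven
by the same coin. The messages remain independent given the coins, so the code
remains reliable. After averaging over the coins, the codewords are correlated
in a direction that lowers the mutual information by order $n\sqrt{a_1a_2}$.
Making one tilt sufficiently weaker than the other keeps the loss in message
entropy below this amount, and Fano's inequality finishes the proof.

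For the tilts to interact, the two codebooks must vary along common directions.
The next lemma derives this from entropy alone. Here $\|\cdot\|_*$ denotes the
sum of the singular values.

\begin{lem}[Common directions] \label{lem:nuclear}
Let $\mathbf{X}_1,\mathbf{X}_2$ be random vectors in $\{\pm1\}^n$ with
covariance matrices $\Sigma_1,\Sigma_2$. Let $D$ be diagonal, with all but $B$
diagonal entries of magnitude at least $\zeta>0$. For every $\tau\in(0,1/2)$,
\[
  \|\Sigma_1D\Sigma_2\|_*\geq\zeta\tau^4
  \big[H(\mathbf{X}_1)+H(\mathbf{X}_2)-n-2n(\tau+h(\tau))-B\big].
\]
\end{lem}

\subsection{Negligible Cooperation} \label{subsec:neg}

A CF with no inputs, like one with no outputs, has no effect. Hence
$\Crob(\br;\bCin,\mathbf{0})=\Crob(\br;\mathbf{0},\mathbf{0}^+)$, and two
applications of Theorem \ref{thm:law} give the following.

\begin{cor} \label{cor:jump}
For a MAC as in Theorem \ref{thm:law}, let $0<r_i\leq(\Csum-1)/2$ and
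$\Cin^i\geq r_i$ for both $i$. Then $\Crob(\br;\bCin,\bCout)$ is discontinuous
at $\bCout=\mathbf{0}$, with a jump between $c_-\sqrt{r_1r_2}$ and
$c_+\sqrt{r_1r_2}$.
\end{cor}

\section{Proofs} \label{sec:proofs}

We use the Hoeffding and Chernoff bounds, which also hold for sampling without
replacement \cite{Hoeffding}.

In two proofs the encoders share a seed $s\in[n^5]$ that the decoder needs.
Since a positive rate is achievable there, the channel law is not constant. So
one encoder has a channel of positive capacity when the other holds a suitable
letter, and it can send $s$ with vanishing maximal error in $\Theta(\sqrt n)$
extra channel uses. This \emph{prefix} changes rates and redundancies by $o(1)$.
It also makes room for $O(\log n)$ extra bits on each link of positive capacity.

\subsection{Proposition \ref{prop:best} (The best labeling is free)}

Suppose $R_1>r_1$, and take a code with average error at most $\epsilon$ and
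rates close enough to $(R_1,R_2)$ that $L_1=2^{\Omega(n)}$. Delete the columns
of $\lambda$ whose average exceeds $2\epsilon$. At least half remain. Group the
remaining columns arbitrarily and the rows uniformly at random. For a fixed
column and row group, the average of $\lambda$ exceeds $3\epsilon$ with
probability at most $\exp(-2L_1\epsilon^2)$. There are $2^{O(n)}$ such pairs, so
some labeling has cost at most $3\epsilon$. Since $K_iL_i\geq M_i/2$, counting
only the grouped messages, as in \cite{NEL}, does not affect the rates.

\subsection{Lemma \ref{lem:seed} (Seeding)}

Call a set of messages \emph{scattered} if it has at most $n^2$ elements and no
two lie in the same block. Fix scattered sets
$\mathcal{A}_i\subseteq\mathcal{M}_i$. The at most $n^4$ pairs in
$\mathcal{A}_1\times\mathcal{A}_2$ have independent uniform seeds. Reveal these
one at a time, each together with its two permutations. Given the past, the next
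seed has appeared before with probability at most $1/n$. If it has not, the
corresponding entry of $\lambda'$ is a uniformly chosen entry of $\lambda$. Each
entry thus has conditional mean at most $\epsilon+1/n$. By the Azuma--Hoeffding
inequality,
\begin{equation} \label{eq:scatter}
  \sum_{\mathcal{A}_1\times\mathcal{A}_2}\lambda'(m_1,m_2)
  \leq n^4\big(\epsilon+n^{-1}+n^{-1/4}\big)
\end{equation}
except with probability $\exp(-2n^{7/2})$. There are $2^{O(n^3)}$ pairs of
scattered sets, so with probability $1-o(1)$, (\ref{eq:scatter}) holds for all
of them.

Assume that it does, and let $q_1,q_2$ be as in the lemma. Draw $n^2$
independent samples from each $q_i$, assigning any missing mass to a dummy
message on which $\lambda'$ is zero. The average of $\lambda'$ over the $n^4$
sampled pairs has mean $\lambda'(q_1,q_2)$. The probability that two genuine
samples of the same encoder share a block is at most
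$2\binom{n^2}{2}n^{-5}\leq1/n$. Otherwise (\ref{eq:scatter}) applies. Hence
$\lambda'(q_1,q_2)\leq\epsilon+2/n+n^{-1/4}$.

\subsection{Theorem \ref{thm:threshold} (Input rates above $\br$ suffice)}

Take a $J$-round code with average error at most $\epsilon$ and
$\frac1n\log M_i\geq R_i-\delta>r_i$. We first replace it by a code in which
each encoder sends only a block index.

For a history $\mathsf{h}=(u_{i1},v_{i1},\dots,u_{ij},v_{ij})$ of encoder $i$,
let $\mathcal{S}_i(\mathsf{h})$ be the set of messages that produce these $u$'s
when given these $v$'s. The next symbol sent partitions
$\mathcal{S}_i(\mathsf{h})$. Starting from $[M_i]$, recursively assign to each
history an interval $\mathcal{I}_i(\mathsf{h})$ of size
$|\mathcal{S}_i(\mathsf{h})|$, by cutting the current interval into consecutive
pieces with the sizes of that partition. For each complete history, fix a
bijection from $\mathcal{I}_i(\mathsf{h})$ to $\mathcal{S}_i(\mathsf{h})$.

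Define a new encoder that in each round sends the symbol whose interval contains
its message, and finally transmits the codeword of the image of its message
under the bijection. A transcript $(\mathsf{h}_1,\mathsf{h}_2)$ consistent with
the CF is produced by exactly
$\mathcal{I}_1(\mathsf{h}_1)\times\mathcal{I}_2(\mathsf{h}_2)$ in the new code,
and by exactly $\mathcal{S}_1(\mathsf{h}_1)\times\mathcal{S}_2(\mathsf{h}_2)$ in
the old one. The bijections therefore combine into a permutation of the message
pairs. The decoder inverts it, and the average error is unchanged.

Let $Q_i=\lceil n2^{n\Cin^i}\rceil$, $N_i=\lceil M_i/Q_i\rceil$, and
$U_i=\lfloor M_i/N_i\rfloor$. Then $U_iN_i\geq M_i/2$ and
$\frac14\min\{M_i,Q_i\}\leq U_i\leq Q_i$. Keep the first $U_iN_i$ messages and
cut them into consecutive blocks of length $N_i$. Each encoder now sends only
its block index. The CF simulates the protocol on the first messages of the two
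blocks and returns all the replies at once.

These replies are correct unless, for some $i$, the message $m_i$ is among the
first $N_i-1\leq M_i/Q_i$ elements of its final interval. For fixed $m_2$ the
transcript is determined by $u_1^J$, so at most $2^{n\Cin^1}$ final intervals
occur. The exceptional $m_1$ thus form a fraction at most $1/n$ of $[M_1]$, and
likewise for $m_2$. The one-round code has average error at most
$4(\epsilon+2/n)$.

Apply Lemma \ref{lem:seed} to this code, with $\pi_i^s$ shifting the two
coordinates of $(u_i,w_i)$ cyclically by independent uniform amounts, and fix a
good realization. From $(u_1,u_2)$ the CF computes $s$, the shifted block
indices, and their replies. It sends $s$ along with those replies. The encoders
transmit the shifted messages and the prefix, and the decoder undoes the shifts.
Each link carries $O(\log n)$ extra bits. An $r_i$-spread distribution gives
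each block mass at most $2^{nr_i+o(n)}/U_i=2^{-\Omega(n)}$. The robust error is
therefore at most $4\epsilon+o(1)$.

\subsection{Lemma \ref{lem:base} (Robust codes without cooperation)}

Restrict the input alphabets to the supports of the input distributions. Let
$\imath_1,\imath_2,\imath_3$ be the logarithms of the ratios of $p(y|x_1,x_2)$
to $p(y|x_2)$, $p(y|x_1)$, and $p(y)$, respectively. Centering in each variable
gives a decomposition
\begin{equation} \label{eq:anova}
  \E[\imath_k|x_1,x_2]=I_k+f_{1k}(x_1)+f_{2k}(x_2)
  +\langle\phi_{1k}(x_1),\phi_{2k}(x_2)\rangle,
\end{equation}
where the scalars $f_{ik}(X_i)$ and the vectors
$\phi_{ik}(X_i)\in\mathbb{R}^{|\mathcal{X}_1|}$ have mean zero. (Take
$\phi_{1k}$ to be the centered indicator vector of $x_1$, and $\phi_{2k}$ to be
the corresponding column of the doubly centered matrix.) By Hoeffding's
inequality there is a constant $c_0$ such that, for all $i,k,\ell$, the mean
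$\bar\phi$ of $\ell$ independent copies of $\phi_{ik}(X_i)$ satisfies
\begin{equation} \label{eq:subg}
  \E\,2^{\ell|\bar\phi|^2/c_0}\leq2.
\end{equation}
Put $c=4(3c_0+1)$ and $\delta=(3c_0+1)\rho$, so that $R_i'=R_i-4\delta$. Fix an
integer $\ell$ with $\ell a_i\geq1$ for all coordinates $a_i$ of pairs in
$\mathcal{F}$.

Draw $M_i=\lfloor2^{nR_i'}\rfloor$ codewords for encoder $i$ with independent
letters. A message pair \emph{passes} if it gives $y^n$ positive probability and
the sum of $\imath_k$ over the $n$ letters is at least $n(I_k-2\delta)$ for
every $k$. The decoder outputs the passing pair if it is unique. Let
$\mu(m_1,m_2)$ be the probability that some other pair passes when $(m_1,m_2)$
is sent. Markov's inequality for the three likelihood ratios gives
\[
  \E\,\mu(m_1,m_2)\leq M_12^{-n(I_1-2\delta)}+M_22^{-n(I_2-2\delta)}
  +M_1M_22^{-n(I_3-2\delta)}\leq3\cdot2^{-2n\delta}.
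\]

Let $\Phi_{ik}(m_i)$ be the concatenation of the vectors $\phi_{ik}$ along the
codeword of $m_i$. Call an $\ell$-tuple of distinct messages of encoder $i$
\emph{$(a_i,k)$-long} if the mean of its vectors $\Phi_{ik}$ has squared norm
above $3c_0a_in$. By (\ref{eq:subg}) and independence across letters, this has
probability at most $2^{n-3\ell a_in}\leq2^{-2\ell a_in}$. Markov's inequality
and the law of large numbers allow us to fix codebooks such that
\begin{itemize}
\item the average of $\mu$ is at most $n2^{-2n\delta}$;
\item for all $i$, $k$, and $a_i$, at most $nM_i^\ell2^{-2\ell a_in}$ tuples are
$(a_i,k)$-long;
\item all but $o(M_i)$ codewords of encoder $i$ satisfy
$|\sum_tf_{ik}(x_{it})|\leq n\rho/2$ for every $k$.
\end{itemize}
Delete the exceptional codewords, and the rows and columns of $\mu$ whose
average exceeds $n^22^{-2n\delta}$. At least half of each message set remains.

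Fix $(a_1,a_2)\in\mathcal{F}$ and $a_i$-spread distributions $q_i$ on the
remaining messages, so that $q_i\leq2^{na_i+1}/M_i$. Using either the column
averages or the row averages,
\[
  \mu(q_1,q_2)\leq2n^22^{n(\min\{a_1,a_2\}-2\delta)}=2^{-\Omega(n)},
\]
because $\min\{a_1,a_2\}\leq\rho\leq\delta$.

It remains to show that the transmitted pair passes. Let $\theta_k$ be the
probability under $q_1\times q_2$ that
\begin{equation} \label{eq:badpair}
  \langle\Phi_{1k}(m_1),\Phi_{2k}(m_2)\rangle<-3c_0\rho n.
\end{equation}
Draw $\ell$ independent messages from each $q_i$. Two applications of Jensen's
inequality, as in \cite{KST}, show that all $\ell^2$ pairs satisfy
(\ref{eq:badpair}) with probability at least $\theta_k^{\ell^2}$. When they do,
so do the two mean vectors, and the product of their norms exceeds
$3c_0\sqrt{a_1a_2}\,n$. One of the two tuples is then long or contains a
repetition. Consequently,
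\[
  \theta_k^{\ell^2}\leq\sum_{i=1}^2
  \Big(n2^\ell2^{-\ell a_in}+\ell^22^{na_i+1}/M_i\Big)=2^{-\Omega(n)}.
\]
Since $\ell$ is fixed, $\theta_k=2^{-\Omega(n)}$. If (\ref{eq:badpair}) fails
for every $k$, then by (\ref{eq:anova}) the sum of $\imath_k$ has conditional
mean at least $n(I_k-\delta)$. Its terms are independent and bounded, so the
pair passes with probability $1-2^{-\Omega(n)}$. All bounds are uniform in
$q_1$ and $q_2$.

\subsection{Lemma \ref{lem:inherit} (Inheritance)}

Put $\theta=n^{-11}$. We first reduce the number of column distributions by
sampling, as in \cite{LY}. By Hoeffding's inequality and a union bound over the
rows, every column distribution $q$ has an empirical distribution $\hat q$ on
$n^{24}$ samples with $|\lambda(m_1,q)-\lambda(m_1,\hat q)|\leq\theta$ for all
$m_1$. For each $\hat q$ that arises from a $b$-spread distribution, select one
such distribution. The selected family $\mathcal{Q}$ has size $2^{O(n^{25})}$,
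and approximates every $b$-spread distribution to within $2\theta$ on every row.

For $q\in\mathcal{Q}$, let $\mathcal{B}_q=\{m_1:\lambda(m_1,q)>\theta\}$. Its
density is below $2^{-n(a+\eta)}$, since otherwise the uniform distribution on
it would violate the hypothesis. Let $x=N2^{-n(a+\eta/2)}\geq2^{n\eta/2}$. For
large $n$ we have $x\geq6\,\E|\mathcal{B}_q\cap\mathcal{T}|$, so the Chernoff
bound gives $\Pr\{|\mathcal{B}_q\cap\mathcal{T}|\geq x\}\leq2^{-x}$. Except with
probability $\exp(-2^{\Omega(n)})$, all these intersections have size below $x$.
Every $a$-spread distribution on $\mathcal{T}$ then gives each $\mathcal{B}_q$
mass at most $2^{-n\eta/2}\leq\theta$. The robust error of the submatrix is at
most $\theta+\theta+2\theta$.

\subsection{Theorem \ref{thm:ach} (Arbitrary input rates)}

Take $c$ from Lemma \ref{lem:base}, and let $k_i=\min\{r_i,\Cin^i\}$. For small
$\eta>0$, put
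\[
  \mathcal{F}=\big\{(r_1-k_1+3\eta,\,r_2+\eta),\
  (r_1+\eta,\,r_2-k_2+3\eta)\big\}.
\]
Both $(r_1-k_1)r_2$ and $r_1(r_2-k_2)$ are at most $\Delta^2$. We may therefore
apply Lemma \ref{lem:base} with $\rho^2=\Delta^2+O(\eta)$, and
$r_i+3\eta<R_i'=R_i-c\rho$ when $\eta$ is small. Let
$U_i=\lfloor2^{nk_i}\rfloor$. After deleting at most half of the messages,
identify the $i$th message set with $[U_i]\times[N_i]$. For large $n$,
$N_i\geq2^{n(r_i-k_i+3\eta)}$.

Choose the permutations in Lemma \ref{lem:seed} uniformly from all permutations.
The image of each block under each $\pi_i^s$ is then a uniformly random set of
size $N_i$. Apply Lemma \ref{lem:inherit} to the images of the row blocks, with
$a=r_1-k_1+2\eta$ and $b=r_2+\eta$, and symmetrically to the images of the
column blocks. There are $2^{O(n)}$ images, so we can fix a realization for
which all these conclusions hold together with that of Lemma \ref{lem:seed}.

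Encoder $i$ sends $u_i$, the CF returns $s=\psi(u_1,u_2)$, and the encoders
transmit the permuted messages and the prefix. To allow for the prefix, let
$q_i$ be $(r_i+\eta)$-spread. Call a block \emph{heavy} if its mass exceeds
$n^{-5}$. Message pairs with neither block heavy contribute $o(1)$ to
$\lambda'(q_1,q_2)$, by Lemma \ref{lem:seed}.

The restriction of $q_1$ to a block is $(r_1-k_1+2\eta)$-spread on that block,
and
\[
  \lambda'(m_1,m_2)\leq\sum_{s\in[n^5]}
  \lambda\big(\pi_1^s(m_1),\pi_2^s(m_2)\big).
\]
Each row block therefore contributes at most $n^5\cdot4n^{-11}$, and the same
holds for each column block. Each encoder has at most $n^5$ heavy blocks, so
together they contribute at most $8/n$. The robust error tends to zero, and
letting $\eta\to0$ completes the proof.

\subsection{Lemma \ref{lem:nuclear} (Common directions)}

We first show that if $\mathbf{X}\in\{\pm1\}^n$ has covariance $\Sigma$, then
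the number $d$ of eigenvalues of $\Sigma$ that are at least $\tau^2$ satisfies
\begin{equation} \label{eq:rank}
  d\geq H(\mathbf{X})-n(\tau+h(\tau)).
\end{equation}
The argument uses a known identity for determinantal sampling (see, e.g.,
\cite{DKM}), which we derive along the way.

Choose $S\subseteq[n]$ with probability $P(S)$ proportional to the principal
minor $\det(\Sigma_S/\tau)$. Since
$\sum_Sz^{|S|}\det(\Sigma_S/\tau)=\det(I+z\Sigma/\tau)$, the eigenvalues
$\beta_j$ of $\Sigma$ satisfy
\[
  \E|S|=\sum_j\frac{\beta_j}{\beta_j+\tau}\leq d+n\tau.
\]
If $P(S)>0$ and $j\notin S$, the best affine estimate of $X_j$ from $X_S$ has
mean squared error
\[
  e_j(S)=\frac{\det\Sigma_{S\cup\{j\}}}{\det\Sigma_S}
  =\tau\frac{P(S\cup\{j\})}{P(S)}.
\]
Hence $\E\sum_{j\notin S}e_j(S)\leq\tau\E|S|\leq\tau n$. The sign of the
estimate differs from $X_j$ with probability at most $e_j(S)$. The vector
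$\mathbf{X}$ is determined by $X_S$ and the indicators of these sign errors.
Averaging over $S$ and using the concavity of $h$ gives
$H(\mathbf{X})\leq\E|S|+nh(\tau)$, which proves (\ref{eq:rank}).

Now let $\Pi_i$ be the orthogonal projection onto the eigenvectors of $\Sigma_i$
with eigenvalue at least $\tau^2$, and let $d_i$ be its rank. Since $\Pi_i$ is
the product of $\Sigma_i$ and a commuting matrix of operator norm at most
$\tau^{-2}$,
\[
  \|\Pi_1D\Pi_2\|_*\leq\tau^{-4}\|\Sigma_1D\Sigma_2\|_*.
\]
Consider the vectors $y$ in the range of $\Pi_2$ that vanish on the $B$
exceptional coordinates and for which $Dy$ is in the range of $\Pi_1$. They form
a subspace of dimension at least $d_1+d_2-n-B$, on which
$|\Pi_1D\Pi_2y|\geq\zeta|y|$. So $\Pi_1D\Pi_2$ has at least that many singular
values of size $\zeta$ or more. Together with (\ref{eq:rank}), this proves the
lemma.

\subsection{Theorem \ref{thm:law} (Square-root law)}

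Let $\sigma=\Csum-1\in(0,1]$, and take the input alphabets to be $\{\pm1\}$.

For the upper bound on the loss, choose an optimal product input and a point of
its pentagon with $R_1+R_2=\Csum$. Each $R_i$ is at most one, so each is at
least $\sigma$. If $c\Delta<\sigma/2$, Theorem \ref{thm:ach} bounds the loss by
$2c\Delta$. Otherwise the loss is at most $2\leq4c\Delta/\sigma$. Thus
$c_+=4c/\sigma$ suffices. We prove the lower bound in six steps.

\emph{Step 1: Constants of the channel.}
For a joint input distribution $P$ with output distribution $P_Y$, let
$g_P(x_1,x_2)=D\big(p(\cdot|x_1,x_2)\|P_Y\big)$ on the support of $P$, and let
$g_P=0$ elsewhere. Then $g_P$ is an affine function of $(x_1,x_2)$ plus
$\kappa(P)x_1x_2$, where
\[
  \kappa(P)=\tfrac14\sum_{x_1,x_2}x_1x_2\,g_P(x_1,x_2).
\]
Suppose $P$ is a product distribution that achieves $\Csum$. It has full
support, because $\Csum>1$. Stationarity in each marginal gives
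$\E[g_P|X_1]=\E[g_P|X_2]=\Csum$. If $\kappa(P)=0$, these equations force
$g_P\equiv\Csum$, and then $\Ccoop\leq\max g_P=\Csum$. So $\kappa(P)\neq0$.

The optimal product distributions form a compact set, near which $\kappa$ is
continuous. Hence there is $\zeta\in(0,1)$ such that $|\kappa(P)|\geq\zeta$
whenever $I_P(X_1;X_2)\leq\zeta$ and $I_P(X_1,X_2;Y)\geq\Csum-\zeta$. It follows
that
\[
  \omega(x)=\sup_{P:\,I_P(X_1;X_2)\leq x}
  \Big[I_P(X_1,X_2;Y)+\zeta\mathbf{1}\{|\kappa(P)|<\zeta\}-\Csum\Big]
\]
tends to zero as $x\to0$. Also $0\leq\omega\leq2$. Fix $\tau\in(0,1/2)$ with
$2(\tau+h(\tau))\leq\sigma/16$, and put $\nu=\zeta\tau^4\sigma/4$.

\emph{Step 2: A bound for every message distribution.}
Consider a sequence of codes with $\bCout=(\gamma,\gamma)$ and robust error
$\epsilon_n\to0$. For now let the messages $\mathsf{m}_1,\mathsf{m}_2$ be
independent and uniform, and write $\E_0$ for the corresponding expectation.
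With $V=(v_1^J,v_2^J)$,
\[
  I(X_1^n;X_2^n|V)\leq I(\mathsf{m}_1;\mathsf{m}_2|V)\leq H(V)\leq2\gamma n.
\]
Dueck's wringing lemma \cite{DueckSC}, in the form of \cite[Lemma VI.5]{NLE},
states that if $I(X_1^n;X_2^n|V)\leq n\delta$ and $\epsilon>0$, then some
$T\subseteq[n]$ with $|T|\leq n\delta/\epsilon$ satisfies
$I(X_{1t};X_{2t}|V,X_1^T,X_2^T)\leq\epsilon$ for every $t$. Apply it with
$\epsilon=\sqrt\gamma$, and let $Z=(V,X_1^T,X_2^T)$. This function of the
message pair takes at most $2^{n\gamma'}$ values, where
$\gamma'=2\gamma+4\sqrt\gamma$.

Let $P_{z,t}$ be the law of $(X_{1t},X_{2t})$ given $Z=z$, under uniform
messages. Let $D_z$ be the diagonal matrix with entries $\kappa(P_{z,t})$, and
let $B_z$ count its diagonal entries of magnitude below $\zeta$. Define
\[
  G(m_1,m_2)=\sum_{t=1}^ng_{P_{z,t}}(x_{1t},x_{2t}),
\]
where $z$ and the codewords are those of $(m_1,m_2)$. Then
$\E_0G=\sum_tI(X_{1t},X_{2t};Y_t|Z)$. By Markov's inequality, for each $t$ the
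mutual information between the two inputs under $P_{Z,t}$ exceeds $\gamma^{1/4}$
with probability at most $\gamma^{1/4}$. With
$\gamma''=\omega(\gamma^{1/4})+2\gamma^{1/4}$, we obtain
\begin{equation} \label{eq:start}
  \E_0G+\zeta\,\E_0B_Z\leq n(\Csum+\gamma'').
\end{equation}

The functions $Z$ and $G$ are now fixed. The letters of every message pair lie
in the supports of the corresponding $P_{z,t}$. So $G(m_1,m_2)$ is the
divergence of its output law from a product distribution that depends only on
$z$. For \emph{any} joint distribution of the messages, therefore,
$I(\mathsf{m}_1,\mathsf{m}_2;Y^n)\leq H(Z)+\E G$. If the error probability under
that distribution tends to zero, Fano's inequality gives
\begin{equation} \label{eq:fano}
  H(\mathsf{m}_1,\mathsf{m}_2)\leq\E G+n\gamma'+o(n).
\end{equation}
Taking uniform messages and letting $\gamma\to0$ shows that the loss is
nonnegative, as in \cite{NLE}. This settles the case $\Delta=0$.

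Assume $\Delta>0$. Since
$\Delta^2\leq(r_1-\Cin^1)^+r_2+r_1(r_2-\Cin^2)^+$, we may assume by symmetry
that
\[
  a_1=r_1-\Cin^1>0,\qquad a_2=r_2>0,\qquad a_1a_2\geq\Delta^2/2.
\]
For an index $i$ with the smaller $a_i$, set $\alpha_i=\nu\sqrt{a_i}/144$. For
the other index, set $\alpha_i=\sqrt{a_i}/12$. Then
\begin{equation} \label{eq:alpha}
  6\alpha_i^2\leq\frac{a_i}{24}\leq\frac{\sigma}{48},\qquad
  6\min_i\alpha_i^2\leq\frac{\nu\alpha_1\alpha_2}{2}
  =\frac{\nu^2\sqrt{a_1a_2}}{3456}.
\end{equation}
Take $\gamma$ so small that $\gamma'\leq\min\{a_1/2,a_2/2,\sigma/32\}$. We will
prove
\begin{equation} \label{eq:goal}
  \frac1n\log M_1M_2\leq\Csum-\frac{\nu^2\sqrt{a_1a_2}}{3456}
  +\gamma'+\gamma''+o(1).
\end{equation}
We may assume $\frac1n\log M_1M_2\geq\Csum-\sigma/16$, since otherwise
(\ref{eq:goal}) already holds.

\emph{Step 3: Rectangles on which the CF is inactive.}
Partition the message pairs into \emph{cells} according to the value of
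$(u_1^J,Z)$. Membership in a cell consists of a condition on $m_1$ and a
condition on $m_2$. Given the replies $v_1^J$, the message $m_1$ must produce
$u_1^J$ and $X_1^T$. Given the replies $v_2^J$, the message $m_2$ must produce
$X_2^T$, and symbols that together with $u_1^J$ make the CF reply $V$. Each cell
is therefore a rectangle $\mathcal{A}_1\times\mathcal{A}_2$. On it, the codeword
$\mathbf{x}_i(m_i)\in\{\pm1\}^n$ depends only on $m_i$.

There are at most $2^{n(\Cin^1+\gamma')}$ cells. A given row meets at most
$2^{n\gamma'}$ of them, because $m_1$ and $V$ determine $u_1^J$. Choose a random
cell with probability $|\mathcal{A}_1||\mathcal{A}_2|/(M_1M_2)$. Then
$\E[M_1/|\mathcal{A}_1|]$ is the average number of cells that meet a column, and
$\E[M_2/|\mathcal{A}_2|]$ is the average number that meet a row. Thus
\begin{equation} \label{eq:cells}
  \E\big[M_i/|\mathcal{A}_i|\big]\leq2^{n(r_i-a_i+\gamma')},\qquad i\in\{1,2\}.
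\end{equation}

\emph{Step 4: Coupled tilts.}
Given the cell, we define random distributions $q_i^k$ on $\mathcal{A}_i$ for
$0\leq k\leq n^2$, starting from the uniform ones. Let $\bar{\mathbf{x}}_i^k$
and $\Sigma_i^k$ be the mean and covariance of $\mathbf{x}_i$ under $q_i^k$. A
singular value decomposition gives orthonormal bases $(e_{1j})_{j\in[n]}$ and
$(e_{2j})_{j\in[n]}$ with
\[
  \sum_je_{1j}^{\mathsf T}\Sigma_1^kD_Z\Sigma_2^ke_{2j}
  =\|\Sigma_1^kD_Z\Sigma_2^k\|_*.
\]
Draw $j\in[n]$ and $\xi\in\{\pm1\}$ uniformly, independently of each other and
of the past. For both $i$, set
\[
  q_i^{k+1}(m_i)=q_i^k(m_i)\Big(1+(-1)^i\xi\frac{\alpha_i}{\sqrt n}
  \big\langle e_{ij},\mathbf{x}_i(m_i)-\bar{\mathbf{x}}_i^k\big\rangle\Big).
\]
Since $|\mathbf{x}_i-\bar{\mathbf{x}}_i^k|\leq2\sqrt n$ and $\alpha_i\leq1/2$,
these are probability distributions. Each sequence $(q_i^k(m_i))_k$ is a
martingale. Averaging over $\xi$ and $j$ shows that one step multiplies
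$q_i^k(m_i)^2$, in conditional expectation, by at most $1+4\alpha_i^2/n$. As
$e^4<2^6$, for every $k\leq n^2$,
\begin{equation} \label{eq:collision}
  \E\big[\|q_i^k\|_2^2\,\big|\,\text{cell}\big]
  \leq2^{6\alpha_i^2n}/|\mathcal{A}_i|.
\end{equation}

This has two consequences. First, the mass of $q_i^k$ on messages where it
exceeds $2^{nr_i}/M_i$ is at most $M_i2^{-nr_i}\|q_i^k\|_2^2$. By
(\ref{eq:cells}) and (\ref{eq:collision}), the expectation of this quantity is
at most $2^{n(\gamma'+6\alpha_i^2-a_i)}=2^{-\Omega(n)}$. The rest of $q_i^k$ is
$r_i$-spread. Hence, uniformly in $k$,
\begin{equation} \label{eq:reliable}
  \E\,\lambda(q_1^k,q_2^k)\leq\epsilon_n+2^{-\Omega(n)}.
\end{equation}
Second, $H(q)\geq-\log\|q\|_2^2$ and Jensen's inequality give
\begin{equation} \label{eq:entropy}
  \E H(q_i^k)\geq\E\log|\mathcal{A}_i|-6\alpha_i^2n
  \geq\log M_i-n(r_i-a_i+\gamma'+6\alpha_i^2).
\end{equation}

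\emph{Step 5: The tilts decrease $G$.}
Within a cell, $G(q_1^k,q_2^k)$ is an affine function of the two means plus
$(\bar{\mathbf{x}}_1^k)^{\mathsf T}D_Z\bar{\mathbf{x}}_2^k$. One step changes
the $i$th mean by $(-1)^i\xi\alpha_in^{-1/2}\Sigma_i^ke_{ij}$. The terms linear
in $\xi$ have mean zero, so
\begin{equation} \label{eq:drift}
  \E G(q_1^{k+1},q_2^{k+1})=\E G(q_1^k,q_2^k)
  -\frac{\alpha_1\alpha_2}{n^2}\,\E\|\Sigma_1^kD_Z\Sigma_2^k\|_*.
\end{equation}
Let $H_i^k$ be the entropy of the codeword $\mathbf{x}_i$ under $q_i^k$. Data
processing and Fano's inequality under $q_1^k\times q_2^k$ give
\[
  H_1^k+H_2^k\geq H(q_1^k)+H(q_2^k)-1-\lambda(q_1^k,q_2^k)\log M_1M_2.
\]
Take expectations and use (\ref{eq:reliable}) and (\ref{eq:entropy}). We have
$r_1-a_1\leq\sigma/2$ and $r_2-a_2=0$, while $2\gamma'$ and
$6(\alpha_1^2+\alpha_2^2)$ are each at most $\sigma/16$. Therefore
\[
  \E[H_1^k+H_2^k]\geq n\Big(1+\sigma-\frac\sigma2-\frac{3\sigma}{16}\Big)-o(n).
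\]
By Lemma \ref{lem:nuclear} and the choice of $\tau$, uniformly in $k$,
\[
  \E\|\Sigma_1^kD_Z\Sigma_2^k\|_*\geq\nu n-\zeta\tau^4\,\E_0B_Z-o(n).
\]
Sum (\ref{eq:drift}) over the $n^2$ steps, and write $q_i^*=q_i^{n^2}$. Since
$\E G(q_1^0,q_2^0)=\E_0G$ and $\alpha_1\alpha_2\tau^4\leq1$, inequality
(\ref{eq:start}) gives
\begin{equation} \label{eq:lowG}
  \E G(q_1^*,q_2^*)\leq n(\Csum+\gamma''-\nu\alpha_1\alpha_2)+o(n).
\end{equation}

\emph{Step 6: The message entropy decreases less.}
Choose the cell, run the process, and draw $(\mathsf{m}_1,\mathsf{m}_2)$ from
$q_1^*\times q_2^*$. By (\ref{eq:reliable}), inequality (\ref{eq:fano}) applies
to the resulting joint distribution. The cell is a function of the message pair.
Given the cell, $\mathsf{m}_2$ is uniform on $\mathcal{A}_2$ by the martingale
property. Conditioning further on the process gives
$H(\mathsf{m}_1|\mathsf{m}_2,\text{cell})\geq\E H(q_1^*)$. The first inequality
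in (\ref{eq:entropy}) now yields
\[
  H(\mathsf{m}_1,\mathsf{m}_2)
  \geq H(\text{cell})+\E\log|\mathcal{A}_1||\mathcal{A}_2|-6\alpha_1^2n
  =\log M_1M_2-6\alpha_1^2n.
\]
The same argument works with $\alpha_2$ in place of $\alpha_1$. Combining the
better of the two bounds with (\ref{eq:fano}) and (\ref{eq:lowG}),
\[
  \frac1n\log M_1M_2\leq\Csum-\nu\alpha_1\alpha_2+6\min_i\alpha_i^2
  +\gamma'+\gamma''+o(1).
\]
By (\ref{eq:alpha}), this implies (\ref{eq:goal}). Let $n\to\infty$ and then
$\gamma\to0$. Since $a_1a_2\geq\Delta^2/2$, the theorem holds with
$c_-=\nu^2/5000$.

\section{Conclusion}

The cost of $(r_1,r_2)$-reliability depends on how the messages are grouped.
Under the best labeling, Proposition \ref{prop:best} shows that the cost is zero
once one transmission rate exceeds the corresponding $r_i$. Under the worst
labeling, Theorem \ref{thm:threshold} shows that CF input rates above $r_1$ and
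$r_2$ suffice when both transmission rates exceed them. For binary-input MACs
with $1<\Csum<\Ccoop$, negligible output rates, and positive redundancies up to
$(\Csum-1)/2$, Theorem \ref{thm:law} shows that these thresholds are exact and
determines the loss below them up to constant factors. The sharp constants
remain open, as does a converse for larger input alphabets, where Lemma
\ref{lem:nuclear} no longer supplies common directions.

\end{document}
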